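# Linearized ADMM with a generic warm start and a small dual step solves nonsingular complex tensor equations for every penalty parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** Feng et al. proved that the limit points of their linearized alternating direction method of multipliers (LADMM) for the complex tensor equation $\mathcal Az^{m-1}=b$ are Karush–Kuhn–Tucker (KKT) points, assuming bounded iterates and square-summable dual increments. We prove these hypotheses, and a stronger conclusion, with no lower bound on the penalty. Let $\mathcal A$ be nonsingular and semi-symmetric, and let $b$ and the common penalty $\mu>0$ be arbitrary. For almost every warm start, obtained from one linear solve, and every dual step below a threshold depending on that start, the whole sequence converges to an exact solution. The convergence is linear if all solutions are nonsingular.

For the original start with zero multipliers, we give an explicit penalty condition for convergence to a KKT point. For $b\ne0$, almost every tensor, a large penalty and equal initial blocks drawn from a ball, we also determine the mean residual after $k$ steps. It is asymptotic to an identified constant times $k^{-2n/(m-3)}$ if $m\ge4$, and exponentially small if $m=3$.

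## 1 Introduction

Complex tensor equations occur in exponential data fitting and in the computation of entanglement measures [1]. Given a tensor $\mathcal A\in\mathbb C^{[m,n]}$ of order $m\ge3$ and a vector $b\in\mathbb C^n$, one seeks $z\in\mathbb C^n$ with
$$\mathcal Az^{m-1}=b,\qquad (\mathcal Az^{m-1})_j=\sum_{i_2,\dots,i_m}a_{ji_2\dots i_m}z_{i_2}\cdots z_{i_m}.\tag{1.1}$$

Ding and Wei [2] treated M-tensors with positive right-hand sides. For general tensors, Liang et al. [3] gave an ADMM-type method. Feng et al. [1] introduced the LADMM studied here, which is based on the splitting
$$\min\ \|\mathcal Ax_2\cdots x_m-b\|^2\quad\text{s.t.}\quad x_2=\dots=x_m=z.\tag{1.2}$$
Their main result [1, Theorem 4.2] says that all limit points are KKT points of (1.2), provided that the iterates and multipliers satisfy
$$\sup_k\|z^k\|<\infty,\qquad \sum_k\|\lambda^{k+1}-\lambda^k\|^2<\infty.\tag{1.3}$$
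If also $\mathcal A$ is semi-symmetric and $\mathcal Az_*^{m-2}$ is invertible at some limit point $z_*$, the smallest residual so far tends to zero [1, Theorem 4.3]. These hypotheses concern the output of the algorithm and are not derived from its input.

General nonconvex ADMM theory replaces the second condition in (1.3) by a sufficiently large penalty and concludes stationarity; see Hong et al. [4], Wang et al. [5] and Yashtini [6]. Zhang and Luo [7] obtain stationarity from a small dual step and an added convexifying term. Li et al. [8] show that Bregman ADMM almost surely avoids strict saddles, and Du et al. [9] and Dixit et al. [10] study how long gradient descent stays near them. These results do not show that (1.1) is solved. Indeed, for $m\ge4$ and $b\ne0$ the origin is a stationary point that is neither a solution nor a strict saddle.

We keep the iteration of [1], with a common penalty $\mu$ and a common dual step $\tau$. The contributions are as follows.

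- **Exact solutions for every penalty (Theorem 4.3).** Let $\mathcal A$ be nonsingular and semi-symmetric. For every $b$, every $\mu>0$ and almost every warm start, all sufficiently small $\tau$ give (1.3) and convergence of the whole sequence to a solution of (1.1). The solution may be singular. The threshold for $\tau$ depends on the start.
- **An explicit sufficient condition (Theorem 4.1).** For such tensors and any $\tau\in(0,2)$, an inequality involving only the input gives (1.3) and convergence to a KKT point. It holds for the original start whenever $\mu$ is large.
- **The exact mean rate (Theorem 5.1).** For $b\ne0$, almost every semi-symmetric tensor and large $\mu$, we find the asymptotics of the residual averaged over original starts with equal blocks. For $m\ge4$ this includes the leading constant.

The main observation is that the augmented Lagrangian of (1.2) is, up to a constant, the squared residual of a square holomorphic system. The multiplier shifts the right-hand side of this system, as in Powell's interpretation [11], so a small dual step turns LADMM into a continuation method. The fact that generic continuation paths avoid singularities is classical [12, 13], as is the Łojasiewicz finite-length argument [14] that we use.

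## 2 Preliminaries

### 2.1 Basics of tensors

Put $p=m-1$ and $P(z)=\mathcal Az^{m-1}$. A tensor is *semi-symmetric* if its entries are invariant under permutations of the last $p$ indices. Averaging over these permutations does not change $P$. **All tensors below are semi-symmetric.**

The Jacobian of $P$ is then $J(z)=p\,\mathcal Az^{m-2}$. A solution $z$ of (1.1) is *nonsingular* if $J(z)$ is invertible. The tensor is *nonsingular* if
$$\alpha:=\min_{\|z\|=1}\|P(z)\|>0 .$$
We write $\|\mathcal A\|$ for the maximum of $\|\mathcal Ax_2\cdots x_m\|$ over unit vectors.

For $x=(x_2,\dots,x_m)\in\mathbb C^{np}$, let $A_i(x)$ be the matrix obtained by contracting $\mathcal A$ with all blocks except $x_i$. Set
$$r(x)=\mathcal Ax_2\cdots x_m-b,\qquad g_i(x)=A_i(x)^Hr(x),\qquad z=\frac1p\sum_i x_i,\qquad e_i=x_i-z .$$
Thus $e=\Pi x$, where $\Pi$ is the orthogonal projection onto $E=\{e:\sum_ie_i=0\}$, and
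$$\|\Pi x\|^2=\frac1p\sum_{i<j}\|x_i-x_j\|^2.\tag{2.1}$$

**Lemma 2.1** If $\mathcal A$ is nonsingular, then
$$\max_i\|x_i\|\le\max\Big\{\big(2(\|b\|+\|r(x)\|)/\alpha\big)^{1/p},\ 2\sqrt2\,p\|\mathcal A\|\|e\|/\alpha\Big\}.$$

*Proof* Let $x_j$ be a block of largest norm $\rho$. Replace the other blocks by $x_j$, one at a time, and use $\|x_i-x_j\|\le\sqrt2\|e\|$. This gives
$$\alpha\rho^p\le\|P(x_j)\|\le(\|b\|+\|r(x)\|)+\sqrt2\,p\|\mathcal A\|\rho^{p-1}\|e\|.$$
One of the two summands is at least $\alpha\rho^p/2$. ∎

### 2.2 Basics of Wirtinger calculus

We use the real inner product $\langle v,w\rangle=\operatorname{Re}(v^Hw)$. For $f(z)=\|P(z)-b\|^2$, put
$$G(z)=\frac{\partial f}{\partial\bar z}=J(z)^H(P(z)-b).$$
The real gradient of $f$ is $2G$, and $g_i(z,\dots,z)=G(z)/p$. The real derivative $H(z)$ of $G$ is symmetric. It is the sum of $J^HJ$ and a conjugate-linear map, so
$$\langle v,Hv\rangle+\langle \mathrm iv,H(\mathrm iv)\rangle=2\|Jv\|^2,\qquad \operatorname{tr}_{\mathbb R}H=2\|J\|_F^2.\tag{2.2}$$

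### 2.3 Results from real geometry

We use Sard's theorem, its parametric version, and the following facts [14, 15, 16].

**(F1)** A real polynomial has finitely many critical values. We denote the least positive critical value of $f$ by $\gamma$, with $\gamma=\infty$ if there is none.

**(F2)** Let $V$ be a real polynomial, $V_*$ a number and $S$ a compact set. There are $C,\varepsilon>0$ and $\beta\in(0,1)$ such that $|V-V_*|^\beta\le C\|\nabla V\|$ at all points of $S$ with $|V-V_*|<\varepsilon$.

**(F3)** Semialgebraic maps do not increase dimension, and those with finite fibres preserve it.

**(F4)** An injective Lipschitz map $Z$ from an open subset of $\mathbb R^d$ to $\mathbb R^d$ is differentiable almost everywhere, and $\operatorname{vol}Z(S)=\int_S|\det DZ|$ for measurable $S$.

## 3 The LADMM algorithm for the complex tensor equation

### 3.1 The LADMM algorithm

Write $u=\lambda/\mu$ and $\Delta x^k=x^{k+1}-x^k$. Let
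$$x^{k,i}=(x_2^{k+1},\dots,x_{i-1}^{k+1},x_i^k,\dots,x_m^k),\qquad g_i^k=g_i(x^{k,i}),\qquad t_i^k=\delta_i\|A_i(x^{k,i})\|_2^2+\hat\omega .$$
Throughout, $\delta_i\ge1/2$ and $\hat\omega\ge0$ are fixed. This includes the value $\delta_i=0.7$ that is used, without a convergence guarantee, in [1, Remark 4.2]. The iteration of [1] is
$$(t_i^k+\mu)\Delta x_i^k=-g_i^k-\mu(e_i^k+u_i^k)\quad(i=2,\dots,m),\qquad u^{k+1}=u^k+\tau e^{k+1}.\tag{3.1}$$
As in [1, Property 3.1], we require $u^0\in E$. Then $u^k\in E$ for all $k$.

Define the polynomial map $\Phi:\mathbb C^{np}\to\mathbb C^n\times E$, between spaces of equal dimension, and the function $\Psi$ by
$$\Phi(x)=(r(x),\sqrt\mu\,e),\qquad \Psi(x,u)=\|\Phi(x)+(0,\sqrt\mu\,u)\|^2=\|r(x)\|^2+\mu\|e+u\|^2 .$$
The augmented Lagrangian, minimized over $z$, equals $\Psi-\mu\|u\|^2$. We abbreviate $a^k=e^{k+1}+u^k$, so that
$$u^{k+1}=(1-\tau)u^k+\tau a^k.\tag{3.2}$$

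**Property 3.1** For all $k$,
$$\Psi(x^{k+1},u^k)\le\Psi(x^k,u^k)-\mu\|\Delta x^k\|^2.\tag{3.3}$$

*Proof* Consider $\|r(x)\|^2+\mu\sum_i\|x_i-z^k+u_i^k\|^2$, which is quadratic in each block. By (3.1), the update of block $i$ changes it by
$$\|A_i(x^{k,i})\Delta x_i^k\|^2-(2t_i^k+\mu)\|\Delta x_i^k\|^2\le-\mu\|\Delta x_i^k\|^2 .$$
Since $u^k\in E$, replacing $z^k$ by the mean $z^{k+1}$ does not increase it. ∎

For $R\ge0$ and $\delta=\max_i\delta_i$, put
$$K=\|\mathcal A\|R^{m-3},\qquad L=(2p+\delta)\|\mathcal A\|^2R^{2m-4}+pK\|b\|+\hat\omega .$$

**Property 3.2** If all blocks of $x^k$ and $x^{k+1}$ have norm at most $R$, then
$$\tfrac12\|\nabla_x\Psi(x^k,u^k)\|\le(L+\mu)\|\Delta x^k\|,\tag{3.4}$$
$$\mu\|a^k\|\le L\|\Delta x^k\|+K\|r(x^{k+1})\|\,\|e^{k+1}\|.\tag{3.5}$$

*Proof* In this region, each $g_i$ is Lipschitz in each block with constant $\ell=2\|\mathcal A\|^2R^{2m-4}+K\|b\|$. Hence $g^k=(g_i^k)_i$ is within $p\ell\|\Delta x^k\|$ of both $g(x^k)$ and $g(x^{k+1})$. Also $p\ell+t_i^k\le L$. Since $\frac12\nabla_x\Psi=g(x)+\mu(e+u)$, (3.1) gives (3.4).

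Applying $\Pi$ to (3.1) gives $\mu a^k=-\Pi\big(g^k+(t_i^k\Delta x_i^k)_i\big)$. By semi-symmetry, $A_i(x)-A_j(x)$ is the contraction of $\mathcal A$ with $x_j-x_i$ and the remaining $m-3$ blocks. Its norm is therefore at most $K\|x_i-x_j\|$. By (2.1), $\|\Pi g(x)\|\le K\|r(x)\|\|e\|$. Taking $x=x^{k+1}$ proves (3.5). ∎

### 3.2 The warm start

Choose $y=(x_2^0,\dots,x_{m-1}^0)$ such that the matrix $A_m$, which depends only on $y$, is invertible. The *warm start* determined by $y$ is
$$x_m^0=A_m^{-1}b,\qquad u^0=-e^0.\tag{3.6}$$
It satisfies $\Psi(x^0,u^0)=0$, although its blocks need not be close to each other or to a solution.

A *regular path* on an interval with right endpoint $1$ is a smooth curve $x(s)$ such that
$$x(1)=x^0,\qquad r(x(s))=0,\qquad \Pi x(s)=se^0,\qquad D\Phi(x(s))\text{ is invertible}.$$

**Lemma 3.1** Let $\mathcal A$ be nonsingular and $b$ arbitrary. For all $y$ outside a semialgebraic null set, the warm start is defined and has a regular path on $(0,1]$. If all solutions of (1.1) are nonsingular, this path extends to a regular path on $[0,1]$.

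*Proof* The map $P$ is proper, and so is $\Phi$ by Lemma 2.1. Their fibres are compact complex algebraic sets, hence finite. By the constant rank theorem, $\det J\not\equiv0$. Since $A_m(z,\dots,z)=J(z)/p$, the polynomial $\det A_m$ in $y$ is nonzero.

The points $x^0$ in (3.6) thus form the graph $M^\circ$ of a rational map of $y$. Its closure $M$ is an irreducible variety of complex dimension $d=n(p-1)=\dim E$. At a point of $M^\circ$, the derivative $Dr$ is onto and its kernel is the tangent space of $M^\circ$. So $D\Phi$ is invertible there exactly when the derivative of $\Pi|_{M^\circ}$ is. This happens somewhere, because $\Pi|_M$ has finite fibres.

Consequently $\Sigma=\{x\in M:\det D\Phi(x)=0\}$ has real dimension at most $2d-2$. By (F3), the sets
$$\mathcal C=\{s^{-1}\Pi x:\ x\in\Sigma,\ 0<s\le1\}\quad\text{and}\quad M\cap\Pi^{-1}(\mathcal C)$$
have real dimension at most $2d-1$. Hence $e^0\notin\mathcal C$ for all $y$ outside a semialgebraic null set.

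For such $y$, continue $x(s)$ downward from $s=1$ by the inverse function theorem. Near a point of $M\setminus\Sigma$, the set $\{r=0\}$ is a manifold of dimension $d$ and so coincides with $M$. The path therefore stays in $M$. It is bounded by Lemma 2.1.

An accumulation point of the path as $s\downarrow s_1>0$ lies in $M$. It is not in $\Sigma$, since $e^0\notin\mathcal C$. The inverse function theorem at that point extends the path past $s_1$.

An accumulation point as $s\downarrow0$ has the form $(z,\dots,z)$ with $P(z)=b$. There $D\Phi$ is invertible exactly when $J(z)$ is, which gives the last assertion. ∎

### 3.3 The algorithmic framework

**Algorithm 1** (LADMM of [1], with two choices of start)

- **Step 1.** Choose $\mu>0$ and $\tau\in(0,2)$. Take either the *original start* (any $x^0$, and $u^0=0$) or a warm start (3.6).
- **Step 2.** Update $x_2,\dots,x_m$ in this order by (3.1).
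- **Step 3.** Let $z^{k+1}$ be the mean of the new blocks.
- **Step 4.** Update $u$ by (3.1) and return to Step 2.

## 4 Convergence analysis

We first find a decreasing merit function, then show that the iterates follow a regular path, and finally combine the two. Define
$$\theta=\frac{2+\tau}{2-\tau},\qquad V(x,u)=\Psi(x,u)+\theta\mu\|u\|^2,\qquad V_k=V(x^k,u^k).$$
For nonsingular $\mathcal A$, also define
$$R(v)=\max\Big\{\big(2(\|b\|+\sqrt v)/\alpha\big)^{1/p},\ 4p\|\mathcal A\|\alpha^{-1}\sqrt{v/\mu}\Big\}.$$

**Theorem 4.1** Let $\tau\in(0,2)$ and $u^0\in E$. Suppose that $\mathcal A$ is nonsingular and $R\ge R(V_0)$, or that $\mathcal A$ is arbitrary and $R$ bounds the norms of all blocks $x_i^k$. If
$$\mu\ge4\theta\max\{\sqrt\tau\,L,\ K\sqrt{V_0}\},\tag{4.1}$$
then
$$V_{k+1}\le V_k-\frac\mu2\big(\|\Delta x^k\|^2+\tau\|u^k\|^2\big).\tag{4.2}$$
The sequence $(x^k,\lambda^k)$ has finite length, so (1.3) holds. It converges to a KKT point $((z_*,\dots,z_*),0)$ with $G(z_*)=0$. If $V_0<\gamma$, then $P(z_*)=b$.

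*Proof* Assume inductively that $V_k\le V_0$, and write $a=a^k$, $u=u^k$. By (3.3),
$$\|r(x^{k+1})\|^2+\mu\|a\|^2+\mu\|u\|^2\le V_0 .$$
Hence $\|r(x^{k+1})\|\le\sqrt{V_0}$ and $\|e^{k+1}\|\le\|a\|+\|u\|\le\sqrt{2V_0/\mu}$. The same two bounds hold at $x^k$. In the nonsingular case, Lemma 2.1 now bounds the blocks of $x^k$ and $x^{k+1}$ by $R$.

In both cases, (3.5) and (4.1) give $\|a\|\le(L/\mu)\|\Delta x^k\|+(\|a\|+\|u\|)/(4\theta)$. Since $\theta\ge1$,
$$\|a\|\le\frac43\Big(\frac L\mu\|\Delta x^k\|+\frac{\|u\|}{4\theta}\Big).\tag{4.3}$$

The dual update adds $\tau(a-u)$ to both $a$ and $u$. Using $(1+\theta)\tau=2(\theta-1)$, we obtain
$$\begin{aligned}V_{k+1}-V(x^{k+1},u^k)&=2\tau\mu\big(\theta\|a\|^2-(\theta-1)\langle a,u\rangle-\|u\|^2\big)\\&\le\tau\mu\big(2\theta^2\|a\|^2-\|u\|^2\big).\end{aligned}$$
By (4.3) and (4.1), $2\theta^2\tau\|a\|^2\le\frac49(\|\Delta x^k\|^2+\tau\|u\|^2)$. Adding (3.3) proves (4.2) and completes the induction.

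Put $d_k=\|\Delta x^k\|+\|u^k\|$ and $V_*=\lim V_k$. The gradient of $V$ in $u\in E$ at $(x^k,u^k)$ is $2\mu(a^k-\Pi\Delta x^k+\theta u^k)$. Thus (3.4), (4.2) and (4.3) give constants $c,C>0$ with
$$V_k-V_{k+1}\ge cd_k^2,\qquad \|\nabla V(x^k,u^k)\|\le Cd_k,\qquad \|e^{k+1}\|\le Cd_k .$$
If some $V_k$ equals $V_*$, the sequence is constant from then on. Otherwise, concavity and (F2) give, for large $k$,
$$(V_k-V_*)^{1-\beta}-(V_{k+1}-V_*)^{1-\beta}\ge(1-\beta)\frac{V_k-V_{k+1}}{(V_k-V_*)^\beta}\ge c'd_k .$$

So $\sum_kd_k<\infty$. The sequence has finite length, and $u^k,e^k\to0$. By (3.4), $g_i(z_*,\dots,z_*)=0$ for all $i$. These are the KKT equations with $\lambda=0$. Finally, $f(z_*)=V_*\le V_0$ is a critical value of $f$, so it vanishes if $V_0<\gamma$. ∎

**Remark 4.1** Let $\mathcal A$ be nonsingular and let the original start range over a bounded set. As $\mu\to\infty$, we have $V_0=O(\mu)$ and $R(V_0)=O(\mu^{1/(2p)})$. The right side of (4.1) is then $O(\mu^{1-1/p})$, so (4.1) holds for all large $\mu$. For a fixed $\mu$, however small, it holds once $\tau$ and $V_0$ are small.

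Put $\psi_k=\Psi(x^k,u^k)^{1/2}$, $\nu_k=\sqrt\mu\|u^k\|$ and $s_k=(1-\tau)^k$.

**Theorem 4.2** Let $\mathcal A$ be singular or nonsingular, and let $\mu>0$. Suppose that a warm start has a regular path on $[s_*,1]$, where $0\le s_*<1$, and that the singular values of $D\Phi$ along it are at least $\sigma\in(0,1]$. There are $c,C_1>0$, depending only on $\mathcal A,b,\mu,\delta_i,\hat\omega$ and a bound for the path, with the following property. If $0<\tau\le c\sigma^4$ and $h=C_1\tau/\sigma^2$, then
$$\psi_k\le h,\qquad \sqrt\mu\,\|u^k+s_ke^0\|\le h,\qquad \|x^k-x(s_k)\|\le4h/\sigma\tag{4.4}$$
whenever $s_k\ge s_*$. If $s_*=0$, then also
$$\psi_k+2\nu_k\le2\nu_0(1-\tau/2)^k\quad\text{for all }k.\tag{4.5}$$

*Proof* Fix a ball about the origin containing the unit neighbourhood of the path. Take $L$ for its radius, and let $\Lambda\ge1$ be a Lipschitz constant of $D\Phi$ on it. If $\|x-x(s)\|\le\sigma/(2\Lambda)$, then
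$$\sigma_{\min}(D\Phi(x))\ge\frac\sigma2,\qquad \|\Phi(x)-\Phi(x(s))\|\ge\frac\sigma2\|x-x(s)\|.\tag{4.6}$$

The left sides of (4.4) vanish for $k=0$. Suppose that (4.4) holds at $k$ and that $s_{k+1}\ge s_*$. By (3.3), $\|\Delta x^k\|\le h/\sqrt\mu$. Also $\|x'(s)\|\le\sqrt\mu\|e^0\|/\sigma$. Hence $\|x^k-x(s_k)\|$ and $\|x^{k+1}-x(s_{k+1})\|$ are $O(\tau\sigma^{-3})$. If $c$ is small in terms of $C_1$, both are at most $\sigma/(2\Lambda)$.

Since $\frac12\nabla_x\Psi=D\Phi^H\big(\Phi+(0,\sqrt\mu\,u)\big)$, (3.4) and (4.6) give $\sigma\psi_k/2\le(L+\mu)\|\Delta x^k\|$. Put $c_1=\min\{1,\mu/(8(L+\mu)^2)\}$. By (3.3), $\Psi(x^{k+1},u^k)^{1/2}\le(1-c_1\sigma^2)\psi_k$. The dual update then gives
$$\psi_{k+1}\le(1-c_1\sigma^2)\psi_k+\tau\sqrt\mu\,\|e^{k+1}\|.\tag{4.7}$$
Choose $C_1$ so that $c_1C_1$ bounds $\sqrt\mu\|e\|$ on the fixed ball. This choice does not involve $c$, and it yields $\psi_{k+1}\le h$.

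By (3.2),
$$u^{k+1}+s_{k+1}e^0=(1-\tau)(u^k+s_ke^0)+\tau a^k,$$
and $\sqrt\mu\|a^k\|\le\psi_k\le h$. This proves the second bound in (4.4) at $k+1$. The first two bounds give $\|\Phi(x^{k+1})-\Phi(x(s_{k+1}))\|\le2h$, and (4.6) gives the third.

If $s_*=0$, then (4.7) holds for all $k$. We also have $\sqrt\mu\|e^{k+1}\|\le\psi_k+\nu_k$ and $\nu_{k+1}\le(1-\tau)\nu_k+\tau\psi_k$. Therefore, if $c\le c_1/4$,
$$\psi_{k+1}+2\nu_{k+1}\le(1-c_1\sigma^2+3\tau)\psi_k+(2-\tau)\nu_k\le(1-\tau/2)(\psi_k+2\nu_k).\qquad∎$$

We can now prove the main result.

**Theorem 4.3** Let $\mathcal A$ be nonsingular and semi-symmetric, and let $b\in\mathbb C^n$ and $\mu>0$ be arbitrary. For every $y$ outside a semialgebraic null set, there is $\tau_0>0$ such that the following holds for all $\tau\in(0,\tau_0)$.

**(a)** The sequence generated from the warm start (3.6) has finite length and satisfies (1.3). Moreover,
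$$x_i^k\to z_*,\qquad z^k\to z_*,\qquad \lambda^k\to0,\qquad \mathcal Az_*^{m-1}=b .$$

**(b)** Suppose that all solutions of (1.1) are nonsingular, as is the case for almost every $b$. Then $\|\mathcal A(z^k)^{m-1}-b\|\le C(1-\tau/2)^k$, with $C$ independent of $k$ and $\tau$.

*Proof* Take $y$ as in Lemma 3.1. Restrict to $\tau\le1/2$, so that $\theta\le3$.

(a) Evaluate $K$ and $L$ at $R=R(1)$. Choose $v\in(0,1]$ and then $s_*\in(0,1/2)$ with
$$v<\gamma,\qquad 12K\sqrt v\le\mu,\qquad 48\mu s_*^2\|e^0\|^2\le v .$$
These choices do not depend on $\tau$. By compactness, Theorem 4.2 applies on $[s_*,1]$ with some $\sigma>0$.

Let $k_1$ be the first index with $s_{k_1}\le2s_*$. Then $s_{k_1}>s_*$, and (4.4) gives
$$V_{k_1}\le h^2+3\big(2s_*\sqrt\mu\|e^0\|+h\big)^2\le7h^2+v/2 .$$
For small $\tau$ we thus have $V_{k_1}\le v$ and $12\sqrt\tau L\le\mu$. Theorem 4.1, applied from index $k_1$, proves (a).

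(b) The path is regular on $[0,1]$, so (4.5) holds for small $\tau$. The iterates stay in a ball independent of $\tau$. On it,
$$\|P(z^k)-b\|\le\|r(x^k)\|+C\|e^k\|\le C'(\psi_k+\nu_k).$$
The statement about almost every $b$ is Sard's theorem. ∎

**Remark 4.2** In case (b), $\tau_0$ need not be known. Begin with $\tau=1$ and test (4.5) at every step. If it fails, halve $\tau$ and restart from the same warm start. By Theorem 4.2, only finitely many restarts occur.

For $\varepsilon\le1/2$, each run fails or reaches $\psi_k+2\nu_k\le2\varepsilon\nu_0$ within $O(\tau^{-1}\log(1/\varepsilon))$ steps. The total is therefore $O(\sigma^{-4}\log(1/\varepsilon))$ steps. We do not claim that $1/\sigma$ is polynomial in $n$.

## 5 Extensions

### 5.1 The mean residual for the original start

In this section $u^0=0$ and $x_2^0=\dots=x_m^0=z^0$, as in the experiments of [1]. The point $z^0$ ranges over a fixed open ball $B\subset\mathbb C^n$ centred at the origin. Let $\Omega$ be the set of initial values for which the solution of
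$$\dot\xi=J(\xi)^Hb\tag{5.1}$$
exists on the time interval $[0,1]$.

**Theorem 5.1** Fix $b\ne0$ and $\tau\in(0,2)$. For almost every semi-symmetric $\mathcal A$, there is $\mu_0$ such that the following holds for each $\mu\ge\mu_0$. Put
$$I_k=\int_B\|\mathcal A(z^k)^{m-1}-b\|\,dz^0 .$$
If $m=3$, then $I_k=O(e^{-ck})$ for some $c>0$. If $m\ge4$, then $0<\operatorname{vol}\Omega<\infty$ and
$$I_k\sim\|b\|\,\operatorname{vol}(\Omega)\left(\frac{(m-1)(\mu+\hat\omega)}{k}\right)^{2n/(m-3)}\qquad(k\to\infty).\tag{5.2}$$

The leading term does not depend on $\tau$, the $\delta_i$, or the radius of $B$. We first specify the tensors for which we prove the theorem.

**Lemma 5.1** For $b\ne0$, almost every $\mathcal A$ has the following properties:

1. $\mathcal A$ is nonsingular;
2. $J(z)^Hb\ne0$ for $z\ne0$;
3. $H$ is invertible at every nonzero critical point of $f$.

*Proof* For $z\ne0$, the linear map $\mathcal A\mapsto J(z)$ is onto $\mathbb C^{n\times n}$. To see this, change variables so that $z=(1,0,\dots,0)$ and use the monomials $z_1^{p-1}z_j$. Also $P(z)=J(z)z/p$.

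Each of the equations $P(z)=0$ and $b^HJ(z)=0$ thus imposes $n$ independent linear conditions on $\mathcal A$. These depend only on a point of the projective space of dimension $n-1$. Hence properties 1 and 2 hold almost everywhere.

On $\{z\ne0\}$, the map $(\mathcal A,z)\mapsto P(z)$ is a submersion. By the parametric Sard theorem, for almost every $\mathcal A$ all solutions are nonsingular, and $H=J^HJ$ is invertible at them.

Now let $z\ne0$, $G(z)=0$ and $r=P(z)-b\ne0$. Varying $J(z)$ in the direction $rv^H/\|r\|^2$ varies $G(z)$ by $v$, because $J^Hr=0$. So $(\mathcal A,z)\mapsto G(z)$ is a submersion at these points. The parametric Sard theorem gives property 3. ∎

Fix such a tensor. At a critical point, $z^HG(z)=0$ shows that $P(z)$ is orthogonal to $P(z)-b$. Hence
$$f(z)=\|b\|^2-\|P(z)\|^2 .$$
The critical set is therefore compact, and the origin has strictly the largest critical value. Property 2 gives $\|G(z)\|\ge c\|z\|^{m-2}$ near the origin. Together with property 3, this shows that the critical set is finite.

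We call *saddles* the critical points that are not solutions, excluding the origin when $m\ge4$. At a saddle, $H$ is invertible; for the origin and $m=3$ this is property 2. Since $J$ is singular there, (2.2) shows that $H$ has a negative eigenvalue.

### 5.2 Estimates for one step

By Theorem 4.1, for large $\mu$ all runs from $B$ stay in a ball independent of $\mu$. Constants $C$ in this subsection are independent of $\mu$. Constants $c$ and those in $O(\cdot)$ may depend on $\mu$, but not on $z^0$ or the iteration index.

Put $\eta=1/(p\mu)$ and write $G=G(z^k)$. For two runs, let $[q]$ be the value of a quantity $q$ on the second run minus its value on the first. Put $D=\|[G]\|+\|G\|\,\|[z]\|$.

**Lemma 5.2** For large $\mu$, at every step,
$$\|e\|+\|\Delta x\|\le C\eta\|G\|,\qquad \|\Delta z+\eta G\|\le C\eta^2\|G\|,\tag{5.3}$$
$$\|[e]\|+\|[\Delta x]\|\le C\eta D,\qquad \|[\Delta z]+\eta[G]\|\le C\eta^2D.\tag{5.4}$$

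*Proof* Let a superscript $+$ denote the next step, and define
$$w_i=-\mu^{-1}\big(g_i^k-g_i(z,\dots,z)+t_i^k\Delta x_i\big).$$
Then (3.1) becomes
$$\Delta x_i=-e_i-u_i-\eta G+w_i,\qquad e^+=-u+\Pi w,\qquad u^+=(1-\tau)u+\tau\Pi w.\tag{5.5}$$
Put $\kappa=(1-|1-\tau|)/2$ and $Y=\|u\|+\kappa\|e\|$. Then $Y^+\le(1-\kappa)Y+C\|w\|$.

We have $\|w\|\le C\eta(\|e\|+\|\Delta x\|)$. For small $\eta$, (5.5) turns this into $\|w\|\le C\eta(Y+\eta\|G\|)$. If $Y\le\eta\|G\|$, then (5.3) follows, and
$$Y^+\le(1-\kappa+C\eta)\eta\|G\|,\qquad \|G^+\|\ge(1-C\eta)\|G\| .$$
Thus the inequality $Y\le\eta\|G\|$, which holds initially, persists.

For differences, we use the following bound for a polynomial map $\varphi$ on a bounded set:
$$\|[\varphi(z+v)-\varphi(z)]\|\le C\big(\|[v]\|+\|v\|\,\|[z]\|\big).\tag{5.6}$$
The function $t_i^k$ is Lipschitz in $x^{k,i}$. So (5.3) and (5.6) give
$$\|[w]\|\le C\eta\big(\|[e]\|+\|[\Delta x]\|+\eta\|G\|\|[z]\|\big).$$
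With $Y'=\|[u]\|+\kappa\|[e]\|$, (5.5) turns this into $\|[w]\|\le C\eta(Y'+\eta D)$.

If $Y'\le\eta D$, then (5.4) follows, and $(Y')^+\le(1-\kappa+C\eta)\eta D$. Moreover, $\|[\Delta z]\|\le C\eta\|[z]\|$, and (5.6) gives $\|[G^+]-[G]\|\le C\eta D$. Hence $D^+\ge(1-C\eta)D$. The inequality $Y'\le\eta D$ also holds initially and therefore persists. ∎

For large $\mu$, it follows that
$$f(z^{k+1})\le f(z^k)-\eta\|G(z^k)\|^2,\qquad \tfrac12\|[z^k]\|\le\|[z^{k+1}]\|\le2\|[z^k]\|.\tag{5.7}$$
In particular, $Z_k:z^0\mapsto z^k$ is bi-Lipschitz. The run from the origin is constant, so $\|z^k\|$ also changes by a factor of at most $2$ in each step.

Let $m\ge4$ and $\eta'=1/(p(\mu+\hat\omega))$. Summing (3.1) over $i$ gives $\Delta z=-\eta'(G+W)$, where
$$W=\sum_i\big(g_i^k-g_i(z,\dots,z)+\delta_i\|A_i(x^{k,i})\|_2^2\,\Delta x_i\big).$$
At points of norm $O(\|z\|)$, the derivatives of $g_i$ and $G$, and the numbers $\|A_i\|_2^2$, are $O(\|z\|^{m-3})$. Also $G=O(\|z\|^{m-2})$. By (5.3), $W=O(\|z\|^{2m-5})$, and so
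$$\Delta z=\eta'J(z)^Hb+O(\|z\|^{m-1}).\tag{5.8}$$

If $\|[z]\|\le\|z\|$, the coefficient of $\|[v]\|$ in (5.6), applied to $g_i$, is likewise $O(\|z\|^{m-3})$. With (5.3) and (5.4), this gives
$$\|[W]\|=O\big(\|z\|^{2m-6}+\|z\|^{m-2}\big)\|[z]\|=O(\|z\|^{m-2})\|[z]\| .$$
Hence $DZ_{k+1}=\big(I-\eta'H(z^k)+O(\|z^k\|^{m-2})\big)DZ_k$ almost everywhere. We have $\|H\|^2=O(\|z\|^{2m-6})$, and $\operatorname{tr}_{\mathbb R}H=O(\|z\|^{2m-4})$ by (2.2). The determinant of the factor is thus $1+O(\|z^k\|^{m-2})$. By (5.7), its modulus lies in $[2^{-2n},2^{2n}]$. Therefore
$$\log|\det DZ_k|=O\Big(\sum_{j<k}\|z^j\|^{m-2}\Big).\tag{5.9}$$

### 5.3 Passage near the origin

For $m\ge4$, choose $f_1\in(0,\|b\|^2)$ above the values of $f$ at all nonzero critical points. Let $T=T(z^0)\le\infty$ be the first index with $f(z^k)<f_1$. For $m=3$, put $T=0$.

**Lemma 5.3** Let $m\ge4$. Then $|\det DZ_k|\ge c$ almost everywhere on $\{T\ge k\}$, and
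$$\|z^j\|=O\big(\min\{j,T-j\}^{-1/(m-3)}\big)\qquad(0<j<T).\tag{5.10}$$
Moreover, $0<\operatorname{vol}\Omega<\infty$ and
$$\operatorname{vol}\{T>k\}\sim\operatorname{vol}(\Omega)\,(\eta'k)^{-2n/(m-3)}.\tag{5.11}$$

*Proof* We may assume $z^0\ne0$. The origin is the only critical point in $\{f\ge f_1\}$, so $\|G(z^k)\|\ge c\|z^k\|^{m-2}$ for $k<T$. Put $F_k=f(z^k)-\|b\|^2$. For $k<T$, (5.7) gives
$$F_k-F_{k+1}\ge c\|z^k\|^{2m-4},\qquad |F_k|+|F_{k+1}|=O(\|z^k\|^{m-1}).\tag{5.12}$$
Consequently the bounded quantity $\operatorname{sgn}(F_k)|F_k|^{1/(m-1)}$ decreases by at least $c\|z^k\|^{m-2}$ at step $k$. Thus $\sum_{k<T}\|z^k\|^{m-2}=O(1)$, and (5.9) gives the determinant bound.

For (5.10), put $l=\lfloor\min\{j,T-j\}/2\rfloor$ and $\beta=(m-3)/(m-1)$. The case $l=0$ is trivial. By (5.12), before time $T$ the quantity $|F_k|^{-\beta}$ increases by at least $c$ per step while $F$ stays positive. It decreases by at least $c$ per step once $F$ is negative. Hence $F_j\le O(l^{-1/\beta})$ and $F_{j+l}\ge-O(l^{-1/\beta})$. By (5.7) and the Cauchy–Schwarz inequality,
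$$\sum_{k=j}^{j+l-1}\|G(z^k)\|=O\big(l^{1/2-1/(2\beta)}\big)=O\big(l^{-1/(m-3)}\big).$$
Some term of this sum is $O(l^{-(m-2)/(m-3)})$, and the corresponding iterate has norm $O(l^{-1/(m-3)})$. By (5.3), its distance from $z^j$ satisfies the same bound. This proves (5.10).

Now put $\varepsilon_k=(\eta'k)^{-1/(m-3)}$. By (5.8), the points $\xi^j=z^j/\varepsilon_k$ satisfy
$$\xi^{j+1}=\xi^j+\frac1k\Big(J(\xi^j)^Hb+O(\varepsilon_k\|\xi^j\|^{m-1})\Big).$$
This is a perturbed Euler scheme for (5.1). By the discrete Gronwall inequality, rescaled runs through a fixed point converge to the solution through that point on compact subintervals of its interval of existence. This also holds backward in time, because consecutive norms differ by a factor of at most $2$.

If $\xi\in\Omega$, the run from $\varepsilon_k\xi$ therefore stays $O(\varepsilon_k)$ for $k$ steps, with a constant depending on $\xi$. It has $T>k$ for large $k$. Fatou's lemma gives
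$$\liminf_k\varepsilon_k^{-2n}\operatorname{vol}\{T>k\}\ge\operatorname{vol}\Omega.\tag{5.13}$$
The right side is positive, since $\Omega$ contains a neighbourhood of the origin.

For the reverse inequality, let $j=\lfloor k/2\rfloor$. By (F4),
$$\varepsilon_k^{-2n}\operatorname{vol}\{T>k\}=\int\chi_k(\xi)\,d\xi .$$
Here $\chi_k(\xi)=|\det DZ_j(z^0)|^{-1}$ if $\varepsilon_k\xi=Z_j(z^0)$ with $T(z^0)>k$, and $\chi_k(\xi)=0$ otherwise. The functions $\chi_k$ are uniformly bounded, and by (5.10) so are their supports. In particular, (5.13) shows that $\operatorname{vol}\Omega<\infty$.

Let $T_+(\xi)$ and $T_-(\xi)$ be the forward and backward existence times of (5.1). There are three cases.

- If one of them is less than $1/2$, the blow-up of the solution contradicts (5.10), so $\chi_k(\xi)=0$ for large $k$.
- If both exceed $1/2$, then the sum in (5.9) for $Z_j$ is $O(k\varepsilon_k^{m-2})=O(\varepsilon_k)$, with a constant depending on $\xi$. So $\limsup_k\chi_k(\xi)\le1$.
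- The sets $\{T_\pm=1/2\}$ are null, since $T_\pm$ are positively homogeneous of degree $-(m-3)$.

The reverse Fatou lemma now gives $\limsup_k\int\chi_k\le\operatorname{vol}\{T_+>\frac12,\ T_->\frac12\}$. This set is the image of $\Omega$ under the time-$\frac12$ map of (5.1). That map preserves volume, because the derivative of the vector field is conjugate-linear and so has zero real trace. This proves (5.11). ∎

### 5.4 Passage near the saddles

The next lemma uses the standard invariant-cone argument for hyperbolic fixed points.

**Lemma 5.4** Uniformly in $j,N\ge0$,
$$\int_{\{T=j\}}\|P(z^{j+N})-b\|\,dz^0=O(e^{-cN}).$$

*Proof* Let $H_*$ be the value of $H$ at a saddle, and let $\beta>0$ be the least modulus of its eigenvalues. Let $\pi_-$ and $\pi_+$ be its negative and positive spectral projections. Choose open balls around the saddles, with disjoint closures, on which $\|H-H_*\|\le\beta/16$.

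For large $\mu$, no step goes directly from one ball to another. By (5.4), two runs in the same ball satisfy
$$\big\|[z^{k+1}]-(I-\eta H_*)[z^k]\big\|\le\frac{\eta\beta}8\|[z^k]\| .$$
Hence the inequality $\|\pi_-[z^k]\|\ge\|\pi_+[z^k]\|$ persists while both runs remain in the ball. Under it, $\|\pi_-[z^k]\|$ grows by a factor of at least $1+\eta\beta/2$ per step.

Consider the positions at a given time of all runs that then stay in the ball for $Q$ steps. This set meets every line parallel to a fixed negative eigenvector in a set of diameter $O(e^{-c_2Q})$, for some $c_2>0$. By Fubini's theorem, its volume is $O(e^{-c_2Q})$.

On $\{T=j\}$ we have $|\det DZ_{j+l}|\ge c\,2^{-2nl}$, by Lemma 5.3 and (5.7). For $m=3$, (5.7) alone suffices. So the starts in $\{T=j\}$ whose runs stay in one ball for $Q$ steps from time $j+l$ have volume
$$O\big(2^{2nl}e^{-c_2Q}\big).\tag{5.14}$$

Suppose that $T=j$ and $f(z^{j+N})\ge\gamma/2$. At those indices in $[j,j+N]$ where the iterate is outside the balls, $\|G\|$ is bounded below. By (5.7), their number is at most a constant $M$. The interval thus splits into at most $2M+1$ consecutive pieces, each a single index or a stay in one ball.

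Choose $q\ge1$ with $2^{2n}e^{-c_2q}\le1/2$, put $\kappa=(1+q)^{-(2M+1)}$, and let $N\ge1/\kappa$. We claim that some piece, beginning at an index $j+l$, has more than $q(l+\kappa N)$ indices. Otherwise $l+\kappa N$ would grow by a factor of at most $1+q$ from each piece to the next. This would give $N+1\le(1+q)^{2M+1}\kappa N=N$, which is false.

Such a piece is a stay in one ball. Summing (5.14) over $l$ yields
$$\operatorname{vol}\{T=j,\ f(z^{j+N})\ge\gamma/2\}=O(e^{-cN}).$$

The only critical points in the compact set $\{f\le\gamma/2\}$ are nonsingular solutions. So $\|G\|^2\ge cf$ on this set, and $f(z^k)$ decays geometrically there by (5.7). Applying the last volume bound with $\lfloor N/2\rfloor$ in place of $N$ proves the lemma. ∎

*Proof of Theorem 5.1* For $m=3$, apply Lemma 5.4 with $j=0$. For $m\ge4$, fix $\vartheta\in(0,1/2)$ and divide $B$ into three sets.

- On $\{T>(1+\vartheta)k\}$, the residual at step $k$ tends uniformly to $\|b\|$, by (5.10). The volume of this set is given by (5.11).
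- The set $\{(1-\vartheta)k<T\le(1+\vartheta)k\}$ has volume $(O(\vartheta)+o(1))k^{-2n/(m-3)}$, by (5.11). The residual on it is bounded.
- The set $\{T\le(1-\vartheta)k\}$ contributes $O(ke^{-c\vartheta k})$, by Lemma 5.4.

Letting $k\to\infty$ and then $\vartheta\to0$ proves (5.2). ∎

## 6 Examples

**Example 6.1** Take $n=1$, $m=3$ and the equation $z^2=-1$. A real start, original or warm, produces real iterates, which cannot approach a solution. The exceptional set in Theorem 4.3 therefore cannot be removed.

**Example 6.2** Let $\mathcal A$ be the identity tensor, $n\ge2$ and $b=(1,0,\dots,0)^\top$. Every solution is singular, so the hypotheses of [1, Theorem 4.3] cannot hold. Our Theorem 4.3(a) applies for every $\mu>0$.

If $m\ge4$, the vector field in (5.1) involves only the first coordinate, and $\operatorname{vol}\Omega=\infty$. The estimate (5.8) uses only nonsingularity of $\mathcal A$ and a large penalty. The Fatou argument leading to (5.13) therefore gives $k^{2n/(m-3)}I_k\to\infty$. So the rate in Theorem 5.1 does not hold for every nonsingular tensor.

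## 7 Conclusions

For nonsingular semi-symmetric tensors, the hypotheses (1.3) of Feng et al. follow from conditions on the input. A generic warm start and a small dual step give convergence to an exact solution for every right-hand side and every penalty. With the original start, a large penalty gives convergence to a KKT point. For generic tensors, $b\ne0$, equal initial blocks and $m\ge4$, the mean residual then obeys (5.2).

We have not treated the original start with an arbitrary small penalty. For singular tensors, our results still require bounded iterates or a regular path.

## References

1. S. Feng et al., the source paper on the LADMM algorithm for complex tensor equations (Algorithm 1, Assumption 4.1, Theorems 4.2 and 4.3).
2. W. Ding, Y. Wei, Solving multi-linear systems with M-tensors, *J. Sci. Comput.* 68 (2016).
3. M. Liang, B. Zheng, R. Zhao, Alternating iterative methods for solving tensor equations with applications, *Numer. Algorithms* 80 (2019).
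4. M. Hong, Z.-Q. Luo, M. Razaviyayn, Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems, *SIAM J. Optim.* 26 (2016).
5. Y. Wang, W. Yin, J. Zeng, Global convergence of ADMM in nonconvex nonsmooth optimization, *J. Sci. Comput.* 78 (2019).
6. M. Yashtini, Multi-block nonconvex nonsmooth proximal ADMM: convergence and rates under Kurdyka–Łojasiewicz property, arXiv:2009.04014.
7. J. Zhang, Z.-Q. Luo, A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization, arXiv:1812.10229.
8. S. Li, Z. Zhu, Q. Li, Second-order KKT guarantees for Bregman ADMM in nonconvex and non-Lipschitz optimization, arXiv:2606.28307.
9. S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, A. Singh, Gradient descent can take exponential time to escape saddle points, arXiv:1705.10412.
10. R. Dixit, M. Gürbüzbalaban, W. U. Bajwa, Exit time analysis for approximations of gradient descent trajectories around saddle points, arXiv:2006.01106.
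11. M. J. D. Powell, A method for nonlinear constraints in minimization problems, in *Optimization* (R. Fletcher, ed.), Academic Press, 1969.
12. S.-N. Chow, J. Mallet-Paret, J. A. Yorke, Finding zeroes of maps: homotopy methods that are constructive with probability one, *Math. Comp.* 32 (1978).
13. A. J. Sommese, C. W. Wampler, *The Numerical Solution of Systems of Polynomials Arising in Engineering and Science*, World Scientific, 2005.
14. P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* 16 (2005).
15. J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
16. L. C. Evans, R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.
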